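# A Short Convergence Proof for a QR Algorithm that Computes Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Chandrasekaran and Ipsen analysed the iteration that replaces a real upper triangular matrix by the triangular factor in the QR decomposition of its transpose. We give a short proof of their convergence theorem, multiple singular values included. As in their work, the matrix is non-singular, diagonals are normalised to be positive, and leading principal submatrices of the right singular vector matrix are non-singular. The last condition is needed for only two orders per singular value.

One block estimate yields both the monotonicity of the diagonal blocks and their error bounds. One comparison of a triangular matrix with its inverse transpose then yields the squared convergence rate, whatever the multiplicity. All constants are explicit, and none involves the spread of the singular values.

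## 1 Introduction

We present a short proof of the main convergence theorem of Chandrasekaran and Ipsen [1, Theorem 3.7.1] for the iteration

$$ {R^{(i)}}^T=Q^{(i+1)}R^{(i+1)},\qquad i\ge 0, $$

which carries the unshifted Golub-Kahan algorithm [4] over to triangular matrices. The theorem assumes that $R^{(0)}$ and all leading principal submatrices of its singular vector matrices are non-singular. It asserts that certain angles and block norms decrease monotonically, and it bounds the errors in the norms by the angles. It also asserts that, with positive diagonals, the vectors belonging to a singular value $\sigma$ converge at a rate $\rho$, while the corresponding diagonal block tends to $\sigma I$ at the rate $\rho^2$. Section 2 fixes the normalisations.

The decrease of the angles is the classical part, known from the theory of subspace iteration [10, 11]. The work lies in the rates for the entries of $R^{(i)}$. In [1] the block norms are estimated by expanding the singular value decomposition (SVD), which brings in the condition numbers of parts of the spectrum. Their rate is read off from an approximate equality. Multiple singular values are handled separately, through the structure of the limit matrix.

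Other routes to convergence rates need more machinery or more assumptions. Wilkinson's proof for the QR algorithm [12] starts from an LU decomposition of the inverse eigenvector matrix. Zhao [13] refines it by a Gram-Schmidt induction into asymptotic formulas for individual entries. These are finer than our bounds, but they require eigenvalues of distinct moduli. Mathias and Stewart [9] and Huckaby and Chan [7] obtain second-order bounds for the singular values of the diagonal blocks, once the singular values of the two blocks have separated.

The proof in Section 3 rests on two observations. First, an SVD and a step of the iteration are instances of the same kind of factorisation, so a single estimate gives both the monotonicity and the error bounds. Second, these error bounds already say that the diagonal block belonging to $\sigma$ is $\sigma$ times a matrix $T$ that is orthogonal up to second order in the angles. Since $T$ is upper triangular and $T^{-T}$ is lower triangular, $T$ must equal the identity to the same order. No perturbation theorem, LU decomposition, CS decomposition or separation assumption is used, and simple and multiple singular values are treated together.

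Several ingredients are not ours. The block equations in Section 3.2 are those of [1], and the argument in Section 3.3 is a vector form of the one given there. In the case of an SVD, the bounds (3) are familiar from rank-revealing QR decompositions; see Golub, Klema and Stewart [5] and Hong and Pan [6]. Triangular matrices with clustered singular values were shown to be nearly diagonal by Charlier and Van Dooren [2]; see also Loring [8]. Lemma 3.4.1 is a statement of this kind, and we claim no priority for it. Our contribution is the reduction of the whole theorem to these few steps.

Section 4 is a short aside on the deflation criterion of [1], and Section 5 summarises. Theorem and section numbers in [1] refer to the 1992 report, from which we have worked.

### Notation

The two-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\sigma_{min}$ denotes a smallest singular value. To *partition at $k$* a matrix $W$ of order $n$ means to split it into blocks $W_{11},W_{12},W_{21},W_{22}$ with $W_{11}$ of order $k$.

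## 2 The Algorithm

Let $R^{(0)}$ be real, non-singular and upper triangular of order $n$, with SVD

$$R^{(0)}=U^{(0)}\Sigma {V^{(0)}}^T,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n),\qquad \sigma_1\ge\dots\ge\sigma_n>0 .$$

In ${R^{(i)}}^T=Q^{(i+1)}R^{(i+1)}$ the matrix $Q^{(i+1)}$ is orthogonal, and $R^{(i+1)}$ is upper triangular with positive diagonal. The iterates have the SVDs $R^{(i)}=U^{(i)}\Sigma {V^{(i)}}^T$, where

$$V^{(i+1)}=U^{(i)},\qquad U^{(i+1)}={Q^{(i+1)}}^TV^{(i)} .$$

Both normalisations come from [1, Sections 3.4 and 3.5]. Without some such choice, arbitrary signs could prevent the diagonal elements and the singular vectors from having limits.

## 3 Convergence Results

In this section we derive the estimates one at a time, and collect them in Theorem 3.6.1. In Sections 3.1 to 3.3 all matrices are partitioned at an index $k$ with $1\le k<n$.

### 3.1 Angles

For an orthogonal matrix $W$ define $\theta_k(W)\in[0,\pi/2]$ by $\cos\theta_k(W)=\sigma_{min}(W_{11})$. This is the largest principal angle between the span of the first $k$ columns of $W$ and that of the first $k$ coordinate vectors. It is less than $\pi/2$ exactly when $W_{11}$ is non-singular.

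Each of the sums $W_{11}^TW_{11}+W_{21}^TW_{21}$, $W_{11}W_{11}^T+W_{12}W_{12}^T$ and $W_{21}W_{21}^T+W_{22}W_{22}^T$ is an identity matrix. Hence

$$\|W_{21}\|=\|W_{12}\|=\sin\theta_k(W),\qquad \sigma_{min}(W_{22})=\cos\theta_k(W).\tag{1}$$

We write $\theta^{(i)}_{v,k}=\theta_k(V^{(i)})$ and $\theta^{(i)}_{u,k}=\theta_k(U^{(i)})$, so that $\theta^{(i)}_{u,k}=\theta^{(i+1)}_{v,k}$.

### 3.2 Norms of the Diagonal Blocks

Let $R$ be non-singular and upper triangular, and suppose that

$$R=UMV^T,\qquad U,V \text{ orthogonal},\qquad M_{12}=0,\qquad \theta_k(V)<\pi/2 .$$

The (1,1) block of $U^TR=MV^T$ and the (2,2) block of $RV=UM$ are

$$U_{11}^TR_{11}=M_{11}V_{11}^T,\qquad R_{22}V_{22}=U_{22}M_{22}.\tag{2}$$

Thus $R_{11}^{-1}=V_{11}^{-T}M_{11}^{-1}U_{11}^T$ and $R_{22}=U_{22}M_{22}V_{22}^{-1}$. Blocks of $U$ have norm at most one, so (1) gives

$$\|R_{11}^{-1}\|\le\|M_{11}^{-1}\|\sec\theta_k(V),\qquad \|R_{22}\|\le\|M_{22}\|\sec\theta_k(V).\tag{3}$$

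We use (3) twice. A step of the iteration, $R^{(i+1)}={Q^{(i+1)}}^T{R^{(i)}}^T$, is the case $M={R^{(i)}}^T$, $V=I$. Therefore

$$\|(R^{(i+1)}_{11})^{-1}\|\le\|(R^{(i)}_{11})^{-1}\|,\qquad \|R^{(i+1)}_{22}\|\le\|R^{(i)}_{22}\|.\tag{4}$$

The SVD of $R^{(i)}$ is the case $M=\Sigma$. Therefore, whenever $\theta^{(i)}_{v,k}<\pi/2$,

$$\|(R^{(i)}_{11})^{-1}\|\le\frac{\sec\theta^{(i)}_{v,k}}{\sigma_k},\qquad \|R^{(i)}_{22}\|\le\sigma_{k+1}\sec\theta^{(i)}_{v,k}.\tag{5}$$

### 3.3 Decrease of the Angles

Keep $M=\Sigma$ and $\theta_k(V)<\pi/2$. Choose a unit vector $x$ with $\|U_{11}^Tx\|=\cos\theta_k(U)$. Then $\|U_{12}^Tx\|=\sin\theta_k(U)$, because $U$ is orthogonal. Multiplying the first block column of $U^TR=\Sigma V^T$ by $y=R_{11}^{-1}x\neq0$ gives

$$\begin{aligned}
\cos\theta_k(U)&=\|\Sigma_{11}V_{11}^Ty\|\ \ge\ \sigma_k\,\|y\|\cos\theta_k(V)>0,\\
\sin\theta_k(U)&=\|\Sigma_{22}V_{12}^Ty\|\ \le\ \sigma_{k+1}\|y\|\sin\theta_k(V).
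\end{aligned}$$

So $\theta_k(U)<\pi/2$, and division yields $\tan\theta_k(U)\le(\sigma_{k+1}/\sigma_k)\tan\theta_k(V)$. Since $V^{(i+1)}=U^{(i)}$, the assumption $\theta^{(0)}_{v,k}<\pi/2$ passes to all iterates, and

$$\tan\theta^{(i+1)}_{v,k}\le\frac{\sigma_{k+1}}{\sigma_k}\tan\theta^{(i)}_{v,k},\qquad \tan\theta^{(i+1)}_{u,k}\le\frac{\sigma_{k+1}}{\sigma_k}\tan\theta^{(i)}_{u,k}.\tag{6}$$

### 3.4 Rate for the Singular Values

Let $T$ be upper triangular of order $m$ with positive diagonal. Then every element of $T-I$ is bounded in magnitude by the corresponding element of $T-T^{-T}$. Above the diagonal the two matrices agree, and below it $T-I$ vanishes. On the diagonal, $|t-1|\le|t-1|(1+1/t)=|t-1/t|$.

Moreover, $T$ and $T^{-T}$ have the same singular vectors and reciprocal singular values. If $s_1,\dots,s_m$ are the singular values of $T$, it follows that

$$\|T-I\|_F^2\le\|T-T^{-T}\|_F^2=\sum_{j=1}^m(s_j-1/s_j)^2 .$$

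When $\cos\phi\le s_j\le\sec\phi$ we have $|s_j-1/s_j|\le\sec\phi-\cos\phi=\sin\phi\tan\phi$. This proves the following lemma.

**Lemma 3.4.1** *Let $T$ be upper triangular of order $m$ with positive diagonal, and let $0\le\phi<\pi/2$. If $\|T\|\le\sec\phi$ and $\|T^{-1}\|\le\sec\phi$, then $\|T-I\|_F\le\sqrt m\,\sin\phi\tan\phi$.*

Now let $\sigma=\sigma_{k+1}=\dots=\sigma_l$ be a singular value of multiplicity exactly $m=l-k\ge1$. Assume that $\theta^{(0)}_{v,k}$ and $\theta^{(0)}_{v,l}$ are less than $\pi/2$, and put

$$\rho=\max\Big\{\frac{\sigma_{k+1}}{\sigma_k},\frac{\sigma_{l+1}}{\sigma_l}\Big\}<1,\qquad \phi_i=\max\{\theta^{(i)}_{v,k},\theta^{(i)}_{v,l}\},\qquad \tau=\tan\phi_0 .\tag{7}$$

We allow $k=0$ and $l=n$. The corresponding ratio and angle are then taken to be zero. By (6), $\tan\phi_i\le\tau\rho^i$.

Fix $i\ge1$ and split the iterate into blocks of orders $k$, $m$ and $n-l$,

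$$R^{(i)}=\begin{pmatrix}A&*&*\\&B&C\\&&D\end{pmatrix}.$$

The second bound in (5) for the partition at $k$, and the first bound for the partition at $l$, give

$$\left\|\begin{pmatrix}B&C\\&D\end{pmatrix}\right\|\le\sigma\sec\phi_i,\qquad \left\|\begin{pmatrix}A&*\\&B\end{pmatrix}^{-1}\right\|\le\frac{\sec\phi_i}{\sigma}.\tag{8}$$

For $k=0$ the first inequality holds because $\|R^{(i)}\|=\sigma_1$. For $l=n$ the second holds because $\|(R^{(i)})^{-1}\|=1/\sigma_n$.

The first matrix in (8) contains $B$ as a submatrix, and the second contains $B^{-1}$. So Lemma 3.4.1 applies to $T=B/\sigma$, and

$$\|B/\sigma-I\|_F\le\sqrt m\,\sin\phi_i\tan\phi_i\le\sqrt m\,\tau^2\rho^{2i}.\tag{9}$$

### 3.5 Rate for the Singular Vectors

Split columns $k+1,\dots,l$ of $V^{(i)}$ into blocks $Y_1^{(i)},Y_2^{(i)},Y_3^{(i)}$ with $k$, $m$ and $n-l$ rows. Then $Y_1^{(i)}$ lies in the (1,2) block of $V^{(i)}$ for the partition at $k$, and $Y_3^{(i)}$ lies in the (2,1) block for the partition at $l$. By (1),

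$$\|Y_1^{(i)}\|,\ \|Y_3^{(i)}\|\le\sin\phi_i\le\tau\rho^i .\tag{10}$$

The central block of $R^{(i)}V^{(i)}=V^{(i+1)}\Sigma$ reads $BY_2^{(i)}+CY_3^{(i)}=\sigma Y_2^{(i+1)}$. With (8), (9) and (10) we obtain, for $i\ge1$,

$$\|Y_2^{(i+1)}-Y_2^{(i)}\|\le\|B/\sigma-I\|+\sec\phi_i\sin\phi_i\le(\sqrt m+1)\,\tau\rho^i .$$

Summing the geometric series shows that $Y_2^{(i)}$ has a limit $Z$, and that

$$\|Y_2^{(i)}-Z\|\le(\sqrt m+1)\frac{\tau\rho^i}{1-\rho}.\tag{11}$$

The columns of $V^{(i)}$ are orthonormal and $Y_1^{(i)},Y_3^{(i)}\to0$, so $Z$ is orthogonal. If $m=1$ and $Z=-1$, negate column $k+1$ of both $U^{(0)}$ and $V^{(0)}$. This negates the same column in all later SVDs, changes no angle, and makes $Z=1$.

### 3.6 Summary

Part (a) of the theorem below consists of (4), (5) and (6), together with $\sec\theta=\sqrt{1+\tan^2\theta}\le1+\frac12\tan^2\theta$. Part (b) consists of (9), (10) and (11), together with $U^{(i)}=V^{(i+1)}$.

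**Theorem 3.6.1** *Let $R^{(0)}$ be a real non-singular upper triangular matrix of order $n$, with iterates and SVDs normalised as in Section 2.*

*(a) Partition at $k$, $1\le k<n$, and suppose that $V_{11}^{(0)}$ is non-singular. Then for all $i\ge0$*

$$\tan\theta^{(i+1)}_{v,k}\le\frac{\sigma_{k+1}}{\sigma_k}\tan\theta^{(i)}_{v,k},\qquad \tan\theta^{(i+1)}_{u,k}\le\frac{\sigma_{k+1}}{\sigma_k}\tan\theta^{(i)}_{u,k},$$

$$\|(R^{(i+1)}_{11})^{-1}\|\le\|(R^{(i)}_{11})^{-1}\|,\qquad \|R^{(i+1)}_{22}\|\le\|R^{(i)}_{22}\|,$$

$$\frac{\|R^{(i)}_{22}\|-\sigma_{k+1}}{\sigma_{k+1}}\le\tfrac12\tan^2\theta^{(i)}_{v,k},\qquad \frac{\|(R^{(i)}_{11})^{-1}\|-1/\sigma_k}{1/\sigma_k}\le\tfrac12\tan^2\theta^{(i)}_{v,k}.$$

*(b) Let $\sigma=\sigma_{k+1}=\dots=\sigma_{k+m}$ have multiplicity exactly $m\ge1$. Suppose that the leading principal submatrices of $V^{(0)}$ of orders $k$ and $l=k+m$ are non-singular (there is no condition for order $0$ or $n$). Define $\rho$ and $\tau$ by (7).*

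*Then for all $i\ge1$ the principal submatrix $B^{(i)}$ of $R^{(i)}$ in rows and columns $k+1,\dots,k+m$ satisfies*

$$\|B^{(i)}-\sigma I\|_F\le\sigma\sqrt m\,\tau^2\rho^{2i}.$$

*There is an orthogonal matrix $Z$ of order $m$ such that, for all $i\ge1$, the matrix $Y$ formed by columns $k+1,\dots,k+m$ of either $U^{(i)}$ or $V^{(i)}$ satisfies*

$$\left\|Y-\begin{pmatrix}0\\Z\\0\end{pmatrix}\right\|\le(\sqrt m+3)\frac{\tau\rho^i}{1-\rho},$$

*where the upper zero block has $k$ rows. For $m=1$, a choice of sign in the initial SVD makes the limit equal to column $k+1$ of the identity matrix.*

### 3.7 Consequences

Theorem 3.6.1 contains every assertion of [1, Theorem 3.7.1]. The hypothesis made there, that all leading principal submatrices of $U^{(0)}$ and $V^{(0)}$ are non-singular, implies ours. The last two bounds in part (a) appear there with the factors $\sigma_1/\sigma_k\ge1$ and $\sigma_{k+1}/\sigma_n\ge1$ in place of $\frac12$.

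The particular SVDs chosen in Section 2 matter little. If $\sigma_k>\sigma_{k+1}$, the angles at $k$ are the same for every SVD of $R^{(i)}$. In part (b), another SVD merely multiplies $Y$ on the right by an orthogonal matrix, so the bound persists with $Z$ depending on $i$.

Neither the two rates nor the factor $\frac12$ can be improved in general. Take $n=2$, $\rho=\sigma_2/\sigma_1<1$ and $0<\tau<\infty$. All blocks are scalars, so Section 3.3 holds with equality and $\tan\theta^{(i)}_{v,1}=\tau\rho^i$. The second equation in (2) then gives, for $i\ge1$,

$$\frac{R^{(i)}_{22}}{\sigma_2}=\sqrt{\frac{1+\tau^2\rho^{2i}}{1+\tau^2\rho^{2i+2}}}=1+\tfrac12(1-\rho^2)\,\tau^2\rho^{2i}+O(\rho^{4i}),$$

and $\rho$ may be arbitrarily small.

## 4 The Deflation Criterion

The deflation criterion in [1, Theorem 5.2.1] is derived there by following the iteration to its limit. For completeness we record a direct argument. It is an instance of the multiplicative perturbation technique of Eisenstat and Ipsen [3], and is not new.

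Let $R$ be non-singular, upper triangular and partitioned at $k$, with $\mathrm{gap}_k=\sigma_{min}(R_{11})-\|R_{22}\|>0$. Write

$$R=\begin{pmatrix}R_{11}&\\&R_{22}\end{pmatrix}\begin{pmatrix}I&F\\&I\end{pmatrix},\qquad F=R_{11}^{-1}R_{12}.$$

Because the gap is positive, the $(k+j)$th singular value of the first factor is $\sigma_j(R_{22})$. The singular values of the second factor lie between $1-\|F\|$ and $1+\|F\|$. The minimax characterisation of singular values therefore gives

$$|\sigma_{k+j}-\sigma_j(R_{22})|\le\sigma_j(R_{22})\,\|F\|\le\|R_{22}\|\,\frac{\|R_{12}\|}{\mathrm{gap}_k},\qquad 1\le j\le n-k,$$

which is the bound in [1].

## 5 Summary

We have proved the convergence theorem of Chandrasekaran and Ipsen, under its original hypotheses or weaker ones, from three elementary facts. These are the block estimate (3), the decrease of the tangents (6), and the comparison of $T$ with $T^{-T}$. The rate for the singular values is the square of that for the singular vectors because a secant differs from one only in second order. The constants depend only on the multiplicity, two adjacent ratios of singular values and two initial angles.

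The results concern the unshifted iteration in exact arithmetic. We have not considered shifts or rounding errors.
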